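# Curvature-free algorithms for maximum DS decomposition with decomposable costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of $f-g$ for monotone submodular functions $f,g$ on $n$ elements, with no assumption on curvature. For a general cost $g$, a loss of about $\sqrt n$ on the cost term is unavoidable. We determine how this loss falls when $g$ decomposes. Suppose each element uses $n^{o(1)}$ resources, the resources form blocks of size at most $w$, and each block is priced by an arbitrary monotone submodular function given by a value oracle. Our deterministic polynomial-time algorithm obtains
$$f(S)-g(S)\ge(1-e^{-1}-\epsilon)f(OPT)-O\big((nw)^{1/4+\epsilon}\big)\,g(OPT)$$
under a cardinality constraint. Without the constraint, the first coefficient is $1-\epsilon$. The exponent is optimal for every polynomial block size under the Hypergraph Dense versus Random conjecture. If $g$ is a sum of terms on at most $n^a$ elements each, with each element in $n^{o(1)}$ terms, the loss is only $n^{a/(1+a)+\epsilon}$. This breaks the $\sqrt n$ barrier for every $a<1$.

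**Keywords:** DS decomposition · Decomposable submodular function · Conditioned Greedy · Log-density

## 1 Introduction

The greedy algorithm maximizes a monotone submodular function under a cardinality constraint within a factor $1-e^{-1}$ (Nemhauser et al. (1978) [15]). Many objectives are not submodular, but all of them have a DS decomposition.

**Lemma 1.** *(Iyer and Bilmes (2012) [12]) Every set function is the difference $f-g$ of two monotone submodular functions.*

Chen, Yang, Gao and Jin [6] designed Conditioned Greedy algorithms for maximizing $f-g$. One of their guarantees is
$$f(S)-(1-c_g)g(S)\ge(1-e^{-1})f(OPT)-g(OPT),$$
where $c_g$ is the curvature of $g$. They asked how to remove the curvature. This matters because $c_g=1$ as soon as one element of positive cost becomes free in the presence of the others. The guarantee then says nothing about $g(S)$.

We look for guarantees of the form
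$$f(S)-g(S)\ge\alpha f(OPT)-\rho\,g(OPT)$$
with constant $\alpha$. For a general oracle cost, $\rho$ must be $\Omega(\sqrt{n/\log n})$ [18]. The hard cost is a single term that involves every element, whereas costs in applications are often sums of smaller terms. Even sums of the simplest terms, namely coverage functions, conjecturally force $\rho\ge n^{1/4-o(1)}$ [7]. The first obstacle is a lack of information and the second is computational. We show how the two combine. Our contributions are as follows.

- **Conditioned Tree Greedy** is a deterministic algorithm with $\rho=O((nw)^{1/4+\epsilon})$ for costs with blocks of size $w$ and subpolynomial width (Definition 1, Theorem 2). Paying for the two obstacles separately would give $n^{1/4}w^{1/2}$.
- **Two special cases.** We obtain $\rho=O(n^{a/(1+a)+\epsilon})$ for sums of submodular terms on at most $n^a$ elements each. The same bound holds for an arbitrary submodular price on $n^a$ shared resources. At $a=1/2$ this lowers the exponent from $1/2$ to $1/3$.
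- **A matching lower bound.** Under the Hypergraph Dense versus Random conjecture, the bound $(nw)^{1/4}$ cannot be improved by a polynomial factor (Theorem 3).

Section 2 reviews related works. Section 3 gives the algorithm, and Section 4 proves the structure theorem behind it. Section 5 treats the special cases, Section 6 proves the lower bound, and Section 7 concludes.

## 2 Related Works

Harshaw et al. (2019) [10] obtained $\alpha=1-e^{-1}$ and $\rho=1$ for modular $g$. Chen et al. [6] and Perrault et al. (2021) [16] gave curvature-dependent bounds for submodular $g$. Without curvature, Iyer and Bilmes (2013) [13] and Perrault et al. lose $O(\sqrt n\log n)$, using the approximation of Goemans et al. (2009) [9]. Svitkina and Fleischer (2011) [18] proved the nearly matching oracle lower bound. We use their hard functions, and also their device of minimizing a submodular function minus a modular reward.

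Decomposable submodular functions are a standard model in minimization; see Stobbe and Krause (2010) [17]. For coverage costs, Chlamtáč, Dinitz and Makarychev (2017) [7] gave an $O(n^{1/4+\epsilon})$-approximation for Minimum $k$-Union with $n$ sets. They built on the log-density method of Bhaskara et al. (2010) [2]. For Red-Blue Set Cover, where gain and cost are both coverage functions, Chlamtáč, Makarychev and Vakilian (2023) [8] obtained $\tilde O(n^{1/3})$. These are the closest results to ours. They allow sets of any size, but neither an oracle gain nor oracle cost terms.

Several of our tools have earlier sources. The extension step is a thresholded form of the backbone step of [2, 7]. The partition in Section 4 resembles the density-restoring partition of Göös, Pitassi and Watson [14]. The search is a recursive greedy in the manner of [3, 4, 5], with marginal thresholds as in [1].

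## 3 Conditioned Tree Greedy Algorithm

Let $\Omega$ be the ground set, with $n=|\Omega|\ge2$. All functions vanish on $\emptyset$, and $f(A\mid S)=f(A\cup S)-f(S)$. The gain $f$ is monotone submodular and is given by a value oracle. We consider
$$\max_{S\subseteq\Omega,\ |S|\le k} f(S)-g(S)$$
and its unconstrained version.

**Definition 1.** *A* block cost *is specified by a set $U$ of resources, a partition of $U$ into blocks, and a set $\Gamma(u)\subseteq U$ for each $u\in\Omega$. Each block $J$ has a monotone submodular function $c_J$, given by a value oracle. Put*
$$\Gamma(S)=\bigcup_{u\in S}\Gamma(u),\qquad c(T)=\sum_J c_J(T\cap J),\qquad g(S)=c(\Gamma(S)).$$

We use four parameters:

- the *width* $r\ge1$ bounds $|\Gamma(u)|$;
- $w\ge1$ bounds the size of a block;
- $m\ge2$ bounds $|U|$;
- $\Delta\ge2$ bounds the number of elements that use any one block.

Every monotone submodular function is a block cost with $r=1$ and $w=n$. Weighted coverage functions are the case $w=1$. Our target ratio is
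$$\rho_0=\min\left\{(nw)^{1/4},\ \exp\Big(\frac{\ln m\,\ln\Delta}{\ln m+\ln\Delta}\Big)\right\}.$$
Fix $\epsilon\in(0,1/2]$ and put
$$\ell=\lceil9/\epsilon\rceil,\qquad \eta=\ell^{-2},\qquad L=\lceil\log_2n\rceil+1,\qquad \Lambda=26\,\ell r^2Ln^{\eta}.$$

The algorithm first builds a polynomial-size family of resource sets that it may buy. A *feature* is a resource or a block. Write $u\sim x$ if $x$ is a resource in $\Gamma(u)$ or a block meeting $\Gamma(u)$. Each element has at most $2r$ features. Let $d_S(x)=|\{u\in S:u\sim x\}|$, and let $J_v$ be the block of resource $v$.

**Definition 2.** *For $P,C\subseteq\Omega$ and $\sigma\in\{1,2,4,\dots,2^{L-1}\}$, define*
$$\mathrm{Ext}(P,C,\sigma)=\{u\in P:\ d_P(x)\le\sigma d_C(x)\text{ for some feature }x\sim u\}.$$
*Let $\kappa_P(C)$ be the least number of $\mathrm{Ext}$ operations that produce $C$ from $P$ and the singletons, where intermediate sets may be reused. It is $\infty$ if $C$ cannot be produced. A* container *is a nonempty set $C$ with $\kappa_\Omega(C)\le\ell^{2\ell+1}$.*

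For fixed $\epsilon$, all containers can be listed in polynomial time.

**Definition 3.** *For a container $C$ and a resource $v$, put*
$$y_C(v)=\max\{d_C(v),\ |C|/m,\ d_C(J_v)/w\},$$
*and extend $y_C$ additively to sets. For $\mu\ge0$, let $T(C,\mu)$ be a fixed minimizer of $c(T)-\mu\,y_C(T)$ over $T\subseteq U$. For a cost guess $\gamma\ge0$, put*
$$\beta_\gamma=\big\lceil4r\Lambda^{4\ell+2}n^{2/\ell}\rho_0\big\rceil\,\gamma .$$
*The family $\mathcal T_\gamma$ consists of $U_0=\{v:c(\{v\})=0\}$ and all sets*
$$T\Big(C,\ \frac{\beta_\gamma\,b}{3r\,b'\,|C|}\Big),\qquad C\text{ a container},\quad b,b'\in\{1,\dots,n\}.$$

This family is computed in polynomial time by submodular minimization [11]. Algorithm 1 buys its members along a tree of constant depth. It accepts an element only if all its resources are bought and its marginal gain exceeds a threshold $\tau\ge0$.

> **Algorithm 1: Search$(h,\beta,W,S_0,\tau)$**
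> Input: depth $h$, budget $\beta$, bought resources $W$, chosen elements $S_0$, threshold $\tau$
> 1. If $h=0$: start with an empty list $S$ and scan the elements $u$ with $\Gamma(u)\subseteq W$. Append $u$ whenever $f(u\mid S_0\cup S)>\tau$. Return $S$.
> 2. For each $T\in\mathcal T_\gamma$ with $c(T)\le\beta$: start with an empty list $S_T$. For $j=1,\dots,n$, append Search$(h-1,\beta/j,W\cup T,S_0\cup S_T,\tau)$ to $S_T$.
> 3. Return the list $S_T$ that maximizes $f(S_0\cup S_T)$.

Put $\xi=\epsilon/2$ and $K=(\ell+1)L$.

> **Algorithm 2: Conditioned Tree Greedy**
> Input: $f$, a block cost $g$, and optionally a cardinality $k\ge1$
> 1. Record $\emptyset$ as a candidate.
> 2. Run steps 3–5 for every $F\in\{(1-\xi)^{-i}f(u):u\in\Omega,\ 0\le i\le\xi^{-1}\ln n\}$ and every $\gamma\in\{2^ig(u):u\in\Omega,\ 0\le i<L\}$.
> 3. Initialize $S$ to the empty list.
> 4. Repeat $\lceil K/\xi\rceil$ times, stopping early if $f(S)\ge F$:
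>    - Set $\tau=(1-\xi)(F-f(S))/k$, or $\tau=0$ if there is no constraint.
>    - Append Search$(\ell+1,\beta_\gamma,\emptyset,S,\tau)$ to $S$.
>    - If there is a constraint and $|S|\ge k$, keep the first $k$ elements and leave the loop.
> 5. Record $S$ as a candidate.
> 6. Return the candidate that maximizes $f-g$.

**Definition 4.** *A set $A\subseteq\Omega$ is $(0,\beta,W)$-*served *if $\Gamma(A)\subseteq W$. For $h\ge1$, it is $(h,\beta,W)$-served if there are $T\in\mathcal T_\gamma$ with $c(T)\le\beta$ and a partition of $A$ into possibly empty sets $A_1,\dots,A_n$, where each $A_j$ is $(h-1,\beta/j,W\cup T)$-served.*

The empty set is always served, and a served set remains served when $\beta$ increases.

**Property 1.** Let $S$ be the output of Search$(h,\beta,W,S_0,\tau)$.

(a) Each element of $S$ has marginal gain above $\tau$ with respect to $S_0$ and its predecessors in $S$.

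(b) $c(\Gamma(S)\setminus W)\le hL^h\beta$.

(c) If $A$ is $(h,\beta,W)$-served, then $f(A\mid S_0\cup S)\le\tau|A|+h\,f(S\mid S_0)$. For $h\ge1$, the same bound holds for $f(A\mid S_0)$.

*Proof.* Part (a) is immediate. We prove (b) and (c) by induction on $h$. For $h=0$, we have $\Gamma(S)\subseteq W$, and every element of $A$ has marginal gain at most $\tau$ after the scan.

Let $h\ge1$. Since $c$ is subadditive and $\sum_{j\le n}1/j\le L$, the cost in (b) is at most $\beta+(h-1)L^{h}\beta\le hL^h\beta$.

For (c), take $T$ and $A_1,\dots,A_n$ from Definition 4. Apply the induction hypothesis to $A_j$ and the $j$th recursive call. The gains of the calls telescope, so submodularity gives
$$f(A\mid S_0\cup S_T)\le\tau|A|+(h-1)f(S_T\mid S_0).$$
Therefore
$$f(A\mid S_0\cup S)\le f(A\mid S_0)\le f(S_T\mid S_0)+f(A\mid S_0\cup S_T)\le\tau|A|+h\,f(S\mid S_0).\qquad\square$$

The main step is the following structure theorem, proved in Section 4. It does not involve $f$.

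**Theorem 1.** *Every $O\subseteq\Omega$ with $g(O)\le\gamma$ has an $(\ell+1,\beta_\gamma,\emptyset)$-served subset of size at least $|O|/2$.*

Applying Theorem 1 repeatedly to the remaining elements partitions $O$ into at most $L$ served sets. Summing Property 1(c) over them gives the next statement.

**Corollary 1.** *If $g(O)\le\gamma$ and $S$ is the output of Search$(\ell+1,\beta_\gamma,\emptyset,S_0,\tau)$, then*
$$f(O\mid S_0)\le\tau|O|+K\,f(S\mid S_0).$$

**Theorem 2.** *For fixed $\epsilon$, Algorithm 2 runs in polynomial time. Let $\alpha=1-e^{-1}$ under a cardinality constraint and $\alpha=1$ without one. There is*
$$\rho=O_\epsilon\big(n^{\epsilon}\,r^{O(1/\epsilon)}\,\rho_0\big)$$
*such that, for every feasible $O$, some candidate $S$ has $f(S)\ge(\alpha-\epsilon)f(O)$ and $g(S)\le\rho\,g(O)$. In particular, the output satisfies*
$$f(S)-g(S)\ge(\alpha-\epsilon)f(O)-\rho\,g(O)\qquad\text{for every feasible }O.$$

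*Proof.* There are polynomially many guesses. Search has constant depth and polynomial branching, which gives the running time.

If $f(O)=0$, the empty candidate suffices. Otherwise, subadditivity shows that some guess satisfies
$$(1-\xi)f(O)\le F\le f(O),\qquad g(O)\le\gamma\le2g(O).$$
Consider that run. By Property 1(b),
$$g(S)\le\lceil K/\xi\rceil(\ell+1)L^{\ell+1}\beta_\gamma=O_\epsilon\big((rL)^{O(\ell)}n^{8/\ell}\rho_0\big)\,g(O).$$
Since $8/\ell<\epsilon$, this is the required cost bound.

For the gain, write $G=F-f(S)$. If the loop stops with $G\le0$, we are done.

Without a constraint, Corollary 1 shows that each round multiplies $G$ by at most $1-1/K$. At the end $G\le e^{-1/\xi}F\le\xi F$, so $f(S)\ge(1-2\xi)f(O)$.

With the constraint, each untruncated round gains at least $(G-\tau k)/K=\xi G/K$. If the size never reaches $k$, then at the end $G\le e^{-1}F$. Otherwise $S$ has $k$ elements, and by Property 1(a) each of them multiplied $G$ by at most $1-(1-\xi)/k$. In both cases
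$$G\le e^{-1+\xi}F\le(e^{-1}+\xi)F.$$
Hence $f(S)\ge(1-e^{-1}-2\xi)f(O)$. $\square$

## 4 Tree Decomposition of a Low-Cost Set

We prove Theorem 1. If $g(O)=0$, then $\Gamma(O)\subseteq U_0$ and $O$ is served. So assume $0<g(O)\le\gamma$, and write $\beta=\beta_\gamma$ and $H=\Gamma(O)$.

We place each element of $O$ in a decreasing chain of containers. Buying for a large container wastes money on elements outside $O$. Buying for a small one pays repeatedly for blocks that $O$ shares. We show that, for at least half of the elements, every resource has a level where the product of these two losses is small. The construction is used only in the analysis.

Put $\theta_i=i/\ell$ for $0\le i\le\ell$, and $\eta_i=\eta^{\ell-i+1}$ for $1\le i\le\ell$. We build a tree whose nodes are pairs $(C,B)$ with $\emptyset\ne B\subseteq C\cap O$. The root $(\Omega,O)$ has level $0$.

To construct the children of a node $(P,Q)$ of level $i-1$, start with $A=Q$. While $A\neq\emptyset$:

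1. Choose a nonempty $C\subseteq P$ that maximizes the score $|A\cap C|\,|C|^{-\theta_i}\,n^{-\eta_i\kappa_P(C)}$.
2. Create the child $(C,B)$ with $B=A\cap C$, and call the current set $A$ its *pool*.
3. Remove $B$ from $A$.

A singleton of $A$ has score $1$. Hence $B\ne\emptyset$ and $\kappa_P(C)\le1/\eta_i$. Concatenating sequences of operations gives
$$\kappa_P(C')\le\kappa_P(C)+\kappa_C(C').$$
So every $C$ in the tree has $\kappa_\Omega(C)\le\sum_i1/\eta_i\le\ell^{2\ell+1}$ and is a container. At level $\ell$ no score exceeds $1$, and there we always choose singletons.

The sets $B$ of each level partition $O$. Thus each $u\in O$ determines a path $(C_i,B_i)_{0\le i\le\ell}$ with pools $A_1,\dots,A_\ell$. The path ends in $C_\ell=B_\ell=\{u\}$. From now on, $\lg$ denotes the logarithm to base $n$.

**Property 2.** Along every path and for $1\le i\le\ell$,
$$\lg\frac{|B_{i-1}|}{|B_i|}\ \ge\ \theta_{i-1}\lg\frac{|C_{i-1}|}{|C_i|}-\eta.\tag{1}$$
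For every node $(C,B)$ of level $i\ge1$, with pool $A$ and parent $(P,Q)$,
$$\sum_{u\in B}\sum_{x\sim u}\frac{d_A(x)}{d_B(x)}\Big(\frac{d_C(x)}{d_P(x)}\Big)^{\theta_i}\le8r^2Ln^\eta|B|.\tag{2}$$

*Proof.* Consider such a node. Since $C$ maximizes the score, every $C'\subseteq P$ with $\kappa_P(C')\le\kappa_P(C)+\eta/\eta_i$ satisfies
$$|A\cap C'|\le n^\eta\,|B|\,\big(|C'|/|C|\big)^{\theta_i}.\tag{3}$$
A child $(C',B')$ of this node has $\kappa_C(C')\le1/\eta_{i+1}=\eta/\eta_i$ and $B'\subseteq A\cap C'$. So (3) proves (1) for every step except the first. The first step is trivial because $\theta_0=0$.

The left side of (2) equals
$$\sum_{x:\,d_B(x)>0}d_A(x)\big(d_C(x)/d_P(x)\big)^{\theta_i}.$$
Group these features by the power of two $\sigma$ for which $\sigma/2<d_P(x)/d_C(x)\le\sigma$. There are at most $L$ groups.

For one group, let $C'=\mathrm{Ext}(P,C,\sigma)$. Then
$$|C'|\le\sigma\sum_xd_C(x)\le2r\sigma|C|.$$
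Every element of $A$ with a feature in the group lies in $C'$. Also (3) applies to $C'$, since $\eta/\eta_i\ge1$. The group therefore contributes at most
$$(2/\sigma)^{\theta_i}\cdot2r\,|A\cap C'|\le(2/\sigma)^{\theta_i}\cdot2r\,n^\eta|B|\,(2r\sigma)^{\theta_i}\le8r^2n^\eta|B|.\qquad\square$$

**Property 3.** Let $(P,Q)$ be a node of level less than $\ell$. For $u\in Q$, let $A(u)$ be the pool of the child on the path of $u$. Then
$$\sum_{u\in Q}\sum_{x\sim u}\frac{d_Q(x)}{d_{A(u)}(x)}\le2rL|Q|.\tag{4}$$

*Proof.* Fix $x$, and list the elements $u\in Q$ with $u\sim x$ in reverse order of removal. The $j$th of them has $d_{A(u)}(x)\ge j$. So $x$ contributes at most $L\,d_Q(x)$. Finally, $\sum_xd_Q(x)\le2r|Q|$. $\square$

At the node $(C,B)$ we buy
$$T=T(C,\mu)\in\mathcal T_\gamma,\qquad\text{where }\ \mu=\frac{\beta|B|}{3r|O||C|}.$$

**Property 4.** At every node, $c(T)\le\beta|B|/|O|$ and
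$$\sum_{u\in B}\ \sum_{v\in\Gamma(u)\setminus T}\frac{\mu\,y_C(v)\,d_B(J_v)}{d_B(v)\,c(H\cap J_v)}\le r|B|.\tag{5}$$

*Proof.* Summing each of the three terms in the definition of $y_C$ gives $y_C(U)\le r|C|+|C|+r|C|\le3r|C|$. Comparing the minimizer $T$ with $\emptyset$ yields $c(T)\le\mu\,y_C(U)\le\beta|B|/|O|$.

For a block $J$, put $R_J=(H\cap J)\setminus T$. Comparing $T$ with $T\cup R_J$ yields
$$\mu\,y_C(R_J)\le c(T\cup R_J)-c(T)\le c(H\cap J).$$
In particular, the denominators in (5) are positive. Each resource $v$ occurs in (5) at most $d_B(v)$ times. So block $J$ contributes at most $d_B(J)$, and $\sum_Jd_B(J)\le r|B|$. $\square$

Since $c$ is additive over blocks, we also have
$$\sum_{u\in O}\sum_{J\sim u}\frac{|O|\,c(H\cap J)}{\gamma\,d_O(J)}=\frac{|O|\,g(O)}{\gamma}\le|O|.\tag{6}$$

For $u\in O$, add all terms that belong to $u$ in (2), (4), (5) and (6), over all nodes of its path. The average of this total over $O$ is at most
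$$\ell\,(8r^2Ln^\eta+2rL)+(\ell+1)r+1\le\Lambda/2.$$
Call $u$ *good* if its total is at most $\Lambda$. By Markov's inequality, at least half of the elements of $O$ are good.

**Lemma 2.** *If $u$ is good, then every $v\in\Gamma(u)$ is bought at some node on the path of $u$.*

*Proof.* Let $J=J_v$. Along the path of $u$, define
$$M_i=\lg\frac{|C_i|}{d_{C_i}(v)},\qquad X_i=\lg\frac{|C_i|}{y_{C_i}(v)},\qquad t_i=\lg\frac{|B_i|}{d_{B_i}(v)},$$
$$Y_i=\lg d_{C_i}(J),\qquad D_i=\lg\frac{d_O(J)}{d_{B_i}(J)}.$$
We have $M_\ell=X_\ell=t_\ell=Y_\ell=0$. The sequence $Y_i$ is nonincreasing, with $Y_0\le\lg\Delta$. Definition 3 gives
$$0\le X_i\le M_i,\qquad X_i\le\lg m,\qquad X_i+Y_i\le\lg(nw).\tag{7}$$

Suppose $v$ is never bought. At each level, multiply its term in (5) by the term of $J$ in (6). Both are at most $\Lambda$, so
$$\beta\le3r\Lambda^2\gamma\;n^{X_i-t_i+D_i}\qquad\text{for all }0\le i\le\ell.\tag{8}$$
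We will find a level where this fails.

*Step 1: bounding the exponent at each level.* Put $\zeta=2\lg\Lambda$. For a feature $x\sim u$, multiplying its terms in (2) and (4) gives
$$\lg\frac{d_{B_{p-1}}(x)}{d_{B_p}(x)}\le\theta_p\lg\frac{d_{C_{p-1}}(x)}{d_{C_p}(x)}+\zeta\qquad(1\le p\le\ell).\tag{9}$$
Taking $x=J$ and summing, we get
$$D_i\le\sum_{p\le i}\theta_p(Y_{p-1}-Y_p)+\ell\zeta.$$
Taking $x=v$ and subtracting (9) from (1), we get
$$t_{p-1}-t_p\ge\theta_p(M_{p-1}-M_p)-\frac1\ell\lg\frac{|C_{p-1}|}{|C_p|}-\eta-\zeta.$$
The logarithms on the right sum to $1$ over all $p$, and $\ell\eta=1/\ell$. Hence
$$t_i\ge\sum_{p>i}\theta_p(M_{p-1}-M_p)-\frac2\ell-\ell\zeta.$$
For $i<\ell$, the last sum equals $\theta_{i+1}M_i+\frac1\ell\sum_{i<p<\ell}M_p$. All its coefficients are nonnegative, so by (7) we may replace $M$ by $X$. With $\chi=2/\ell+2\ell\zeta$, we obtain
$$X_i-t_i+D_i\le\sum_{p>i}(1-\theta_p)(X_{p-1}-X_p)+\sum_{p\le i}\theta_p(Y_{p-1}-Y_p)+\chi.\tag{10}$$

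*Step 2: averaging over the levels.* Fix $a\in[0,1]$. Choose a random level $I\in\{0,\dots,\ell\}$ such that
$$\Pr[I<p]=\pi_p:=\min\{1,\max\{0,\theta_p+2a-1\}\}\qquad(1\le p\le\ell).$$
Put $\phi_p=\pi_p(1-\theta_p)$ and $\psi_p=(1-\pi_p)\theta_p$. At $i=I$, the right side of (10) has expectation $\Sigma+\chi$, where
$$\Sigma=\sum_{p=1}^{\ell}\phi_p(X_{p-1}-X_p)+\sum_{p=1}^{\ell}\psi_p(Y_{p-1}-Y_p).$$
If $\pi_p>0$, then $\pi_p+(1-\theta_p)\le2a$. If $\pi_p<1$, then $(1-\pi_p)+\theta_p\le2(1-a)$. By the AM–GM inequality,
$$\phi_p\le a^2,\qquad\psi_p\le(1-a)^2.$$

The sequence $\phi_p$ is unimodal. Indeed, its positive terms form an interval, and on that interval it is a product of two positive concave sequences. Set $\phi_0=0$. For any nonnegative $Z_0,\dots,Z_\ell$ with $Z_\ell=0$, summation by parts gives
$$\sum_{p=1}^\ell\phi_p(Z_{p-1}-Z_p)=\sum_{p=0}^{\ell-1}(\phi_{p+1}-\phi_p)Z_p\le a^2\max_pZ_p,\tag{11}$$
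because the positive increments of $\phi$ sum to its maximum.

We make two choices of $a$.

- Take $a=1/2$. Then $\phi_p=\psi_p$. Applying (11) to $Z=X+Y$ and using (7) gives $\Sigma\le\frac14\lg(nw)$.
- Take $a=\lg\Delta/(\lg m+\lg\Delta)$. Apply (11) to $Z=X$, and use that $Y$ is nonincreasing. This gives
$$\Sigma\le a^2\lg m+(1-a)^2\lg\Delta=\frac{\lg m\,\lg\Delta}{\lg m+\lg\Delta}.$$

So some level $i$ has $X_i-t_i+D_i\le\lg\rho_0+\chi$. At that level, (8) gives
$$\beta\le3r\Lambda^{4\ell+2}n^{2/\ell}\rho_0\,\gamma,$$
which contradicts Definition 3. $\square$

*Proof of Theorem 1.* Let $(C,B)$ be a node of level $i$, and let $W$ be the union of the sets bought at its proper ancestors. We claim that the good elements of $B$ form an $(\ell+1-i,\ \beta|B|/|O|,\ W)$-served set.

By Property 4, the set bought at the node is within this budget. At a leaf, the claim then follows from Lemma 2. At an internal node, order the children $(C',B')$ by decreasing $|B'|$. The $j$th child has $|B'|\le|B|/j$, so the claim follows by induction from the leaves.

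At the root, the claim says that the good elements of $O$ are $(\ell+1,\beta,\emptyset)$-served. $\square$

## 5 Two Special Cases for Conditioned Tree Greedy

In this section $a\in(0,1]$ and $\epsilon>0$ are constants, and $\alpha$ is as in Theorem 2. We apply that theorem with a smaller $\epsilon$ to absorb the powers of $r=n^{o(1)}$.

### 5.1 Case 1: Sums of terms with small supports

Let $g(S)=\sum_jg_j(S\cap\Omega_j)$. Each $g_j$ is monotone submodular and has a value oracle, and the supports $\Omega_j$ are known. Suppose $|\Omega_j|\le n^a$ and each element lies in at most $r=n^{o(1)}$ supports.

Introduce a resource $(u,j)$ for each $u\in\Omega_j$, used only by $u$, and one block for each $j$. Then we may take $m=rn$ and $\Delta=\max\{2,n^a\}$.

**Corollary 2.** *For such a cost, a deterministic polynomial-time algorithm finds a feasible $S$ with*
$$f(S)-g(S)\ge(\alpha-\epsilon)f(OPT)-O\big(n^{a/(1+a)+\epsilon}\big)\,g(OPT).$$

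Replacing $g$ by its singleton prices loses $n^a$, and the general method of [13, 16] loses $\tilde O(\sqrt n)$. The exponent $a/(1+a)$ is smaller than both exponents for every $a<1$.

### 5.2 Case 2: One price function on shared resources

Let $g(S)=c(\Gamma(S))$, where $c$ is an arbitrary monotone submodular function on at most $n^a$ resources. Suppose each element uses $n^{o(1)}$ of them. We take a single block, with $\Delta=n$.

**Corollary 3.** *The guarantee of Corollary 2 also holds for this cost.*

**Remark.** Theorem 2 bounds gain and cost separately. It therefore gives the same factors for maximizing $f/g$ and for the bicriteria cover and knapsack problems of [13]. At $w=1$ it applies to Red-Blue Set Cover with $n$ sets, each containing $n^{o(1)}$ red points. Repeatedly take the cheapest candidate that covers half of the remaining blue points. With $b\ge2$ blue points, this is an $O(n^{1/4+\epsilon}\log b)$-approximation.

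## 6 Optimality of the Exponent

Minimum $k$-Union asks for $k$ edges of a hypergraph whose union is smallest. Chlamtáč et al. [7, Section 1.3] derive the following statement from the Hypergraph Dense versus Random conjecture. We read that conjecture as applying to randomized algorithms.

**Hypothesis U.** *For every $\delta>0$ there is a constant $r$ such that no randomized polynomial-time algorithm approximates Minimum $k$-Union within $q^{1/4-\delta}$ on $r$-uniform hypergraphs with $q$ edges.*

**Theorem 3.** *Assume Hypothesis U, and fix $\omega\in[0,1)$, $\alpha\in(0,1]$ and $\delta\in(0,1/4)$. There is a constant $r$ with the following property. On block costs with width $r$ and $w\le n^\omega$, no randomized polynomial-time algorithm finds, with probability at least $2/3$, a set $S$ such that*
$$f(S)-g(S)\ge\alpha f(O)-n^{(1+\omega)/4-\delta}\,g(O)\qquad\text{for all }O\subseteq\Omega.$$

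The cardinality-constrained problem includes this one by taking $k=n$. The endpoint $\omega=1$ is the unconditional bound of [18]. The proof combines the functions of [18] with a random coloring similar to that of [8].

*Proof.* Take $r$ from Hypothesis U for $\delta/2$, and suppose such an algorithm exists. Let $(V,E)$ be an $r$-uniform hypergraph with $q$ edges and no isolated vertices. Instances of bounded size can be solved exactly, so let $q$ be large. Let $E^*$ be a set of $k$ edges whose union has size at most $b$. We try all values of $b$.

*The instance.* Put
$$z=\lfloor q^{\omega/(2-2\omega)}\rfloor,\qquad w=z^2,\qquad \Omega=E\times[w],\qquad n=qw.$$
Then $w\le n^\omega\le4w$. Consequently
$$\rho:=n^{(1+\omega)/4-\delta}\le2z\,q^{1/4-\delta}.$$
The resources are $V\times[w]$, the blocks are the sets $\{v\}\times[w]$, and $\Gamma(s,y)=s\times\{y\}$ for $s\in E$.

Let $t=\lceil\ln^2n\rceil$, and let $Y$ be a uniformly random $z$-subset of $[w]$. Define two matroid rank functions on $[w]$:
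$$\varphi_0(X)=\min\{|X|,z\},\qquad\varphi_Y(X)=\min\big\{|X\setminus Y|+\min\{|X\cap Y|,t\},\ z\big\}.$$
Let $g_0$ and $g_Y$ be the block costs that use $\varphi_0$ and $\varphi_Y$, respectively, in every block.

Color the edges independently and uniformly with $k$ colors. The expected number of colors missing from $E^*$ is at most $k/e$. So $E^*$ receives at least $k/4$ colors with probability at least $1/2$. Put
$$f_1(S)=\sum_{j=1}^k\varphi_0\big(\{y:(s,y)\in S\text{ for some }s\text{ of color }j\}\big),\qquad \lambda=\frac{8\rho bt}{\alpha kz},\qquad f=\lambda f_1.$$
This gain is monotone submodular.

If the coloring succeeds, then $O=E^*\times Y$ has $f_1(O)\ge kz/4$ and $g_Y(O)\le bt$. Hence $\alpha f(O)-\rho g_Y(O)>0$. On input $(f,g_Y)$, the algorithm therefore returns a set with $g_Y(S)<f(S)$ with overall probability at least $1/3$.

*Removing the hidden set.* Fix $X\subseteq[w]$ and a subset $X'\subseteq X$ of size $\min\{|X|,z\}$. If $\varphi_Y(X)\ne\varphi_0(X)$, then $|X'\cap Y|>t$. This has probability at most $\binom zt z^{-t}\le1/t!$, which is superpolynomially small.

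Run the algorithm on $(f,g_0)$. This run is independent of $Y$. Take a union bound over its queries and over the blocks of its output. With probability $1-o(1)$, the run on $(f,g_Y)$ with the same random bits is identical, and the two costs agree on the output. So with probability at least $1/4$ we obtain $S$ with
$$g_0(S)<\lambda f_1(S).$$
In particular, $f_1(S)\ge1$.

*Returning to the hypergraph.* Put each $y\in[w]$ in a set $Z$ independently with probability $1/z$. For every $X\subseteq[w]$,
$$\frac{\varphi_0(X)}{2z}\le\Pr[X\cap Z\ne\emptyset]\le\frac{\varphi_0(X)}z.$$
Among the edges $s$ with $(s,y)\in S$ for some $y\in Z$, keep one of each color. Call the result $E'$. Then $|E'|\le k$, and
$$\mathbb E|E'|\ge\frac{f_1(S)}{2z},\qquad \mathbb E\Big|\bigcup E'\Big|\le\frac{g_0(S)}z.$$
The variable $4\lambda|E'|-|\bigcup E'|$ has mean at least $\lambda/z$ and is at most $4\lambda k$. It is therefore positive with probability at least $1/(4kz)$. Polynomially many repetitions of the whole experiment give, with high probability, a nonempty $E'$ with $|E'|\le k$ and
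$$\Big|\bigcup E'\Big|\le4\lambda|E'|=O\big(q^{1/4-\delta}\log^2q\big)\cdot\frac{b\,|E'|}{k}.$$

Remove $E'$, decrease $k$ by $|E'|$, and repeat. The remaining instance still has a solution whose union has size at most $b$. Over all rounds, the ratios $|E'|/k$ sum to $O(\log q)$. We obtain an $O(q^{1/4-\delta}\log^3q)$-approximation, which contradicts Hypothesis U. $\square$

## 7 Conclusions

We gave a guarantee for maximum DS decomposition that depends on how the cost decomposes and does not involve its curvature. For block costs of subpolynomial width, the loss on the cost term is $(nw)^{1/4}$ up to a factor $n^\epsilon$. The upper bound is unconditional, and the matching lower bound assumes Hypothesis U.

Three questions remain open. First, the factor $r^{O(1/\epsilon)}$ makes Theorem 2 ineffective for large width, and we do not know whether it can be removed. Second, we have not shown that the exponent $a/(1+a)$ of Section 5 is optimal when $a<1$. Third, the degree of the running time grows very quickly with $1/\epsilon$, so a practical algorithm with the same guarantee needs new ideas.
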